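\documentclass[12pt]{iopart}
\usepackage{iopams}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\paper[Tourist walks in high dimensional Poisson media]{Transient time and cycle distributions of the deterministic tourist walk in high dimensional Poisson media}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Consider a walker in an infinite $d$-dimensional Poisson medium who always moves to the nearest point not visited in the last $\mu$ steps (tourist walk). For $\mu \ge 2$, planar simulations show exponentially distributed transients and a power law for the density of cycles. Here we prove both laws in high dimension. For large $d$ and every memory $2 \le \mu \le e^{cd}$, we obtain the joint distribution of transient and period with error at most $e^{-cd}$. As $d \to \infty$, the trapping time is of order $\sqrt{d}\,[\mu^\mu/(\mu+1)^{\mu-1}]^{d/2}$ for fixed $\mu$, and of order $d^{3/2}e^{-d/2}\mu^{d/2-1}$ for $d^3 \le \mu \le e^{cd}$. For fixed $\mu \ge 2$ and large $d$, the density of cycles of period $p$ is asymptotic to $A_d\,p^{-1-d/2}$ throughout the range $d^3 \le p \le e^{c_\mu d}$, with an explicit amplitude that does not depend on $\mu$. Finally, for every dimension and memory, the walker is almost surely trapped and the density of cycles has an exponential tail, so that any such power law must be cut off.
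\end{abstract}

\maketitle

\section{Introduction}

Consider the points (sites) of a homogeneous Poisson process in $\mathbb{R}^d$, with one more site at the origin. This is the thermodynamic limit of the \emph{random point problem}, seen from a typical point. The \emph{deterministic tourist walk} with memory $\mu$ starts at $X_0=0$, and $X_{t+1}$ is the site nearest to $X_t$ among those different from $X_t,\ldots,X_{t-\mu+1}$ (negative times are ignored). If the walk visits finitely many sites, then $X_{t+P}=X_t$ for all $t\ge T$. The smallest such $T$ and $P$ are the \emph{transient time} and the \emph{period}. A \emph{cycle} of period $p$ is a two-sided sequence of sites of minimal period $p$ that obeys the rule, taken up to time shifts. Necessarily $p>\mu$. The mean number of such cycles per site is denoted by $D_\mu(p)$.

The model is due to Lima, Martinez and Kinouchi~\cite{lmk}. For $d=2$ and $\mu\ge2$ they found numerically that $T$ has an exponential tail and that $D_\mu(p)$ follows a power law. They left this power law unexplained, and asked whether a large enough memory produces an untrapped walker. The joint law of $T$ and $P$ was later calculated for $\mu=1$~\cite{tm05}, and the memory needed to cross a one-dimensional medium was found in Ref.~\cite{tgm}.

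These walks were the motivation of Ter\c{c}ariol, Kiipper and Martinez~\cite{tkm}, who showed that the neighborhood order probabilities of Cox~\cite{cox} tend, as $d\to\infty$, to those of the \emph{random link model} (RLM), where all distances are independent. The walk with $\mu=2$ in the $N$-point RLM was then analyzed in Ref.~\cite{tm08}, which lists larger memories and finite dimensionality as open problems. There both $T$ and $P$ are of order $\sqrt N$, so in the thermodynamic limit the RLM does not trap the walker at all. Trapping is therefore caused entirely by the Euclidean correlations that the mean field model discards. We know of no previous calculation of these distributions for $d\ge2$ and $\mu\ge2$.

Here we show that the relevant correlations are rare closed polygons, and we compute their effect. Sec.~\ref{sec:poly} introduces the polygons. In Sec.~\ref{sec:joint} we obtain the joint law of $T$ and $P$ for large $d$, uniformly in $2\le\mu\le e^{cd}$ (Theorem~\ref{th:joint}). In Sec.~\ref{sec:dens} we prove the power law $D_\mu(p)\approx A_d\,p^{-1-d/2}$ for fixed $\mu\ge2$, large $d$ and $d^3\le p\le e^{c_\mu d}$ (Theorem~\ref{th:power}). In Sec.~\ref{sec:all} we show that, whatever $d$ and $\mu$, there is no untrapped phase and $D_\mu(p)$ has an exponential tail (Theorem~\ref{th:all}). Open questions are collected in Sec.~\ref{sec:conc}, and the polygon integrals are evaluated in the Appendix.

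It is well known that high dimensional Poisson media look locally like trees; see, e.g., Ref.~\cite{hm}. That approximation has errors of order $e^{-cd}$ per step. It does not suffice here, because the events that trap the walker can have probability $e^{-cd^2}$, and the walk must be followed for $e^{cd^2}$ steps. The exponent $1+d/2$ is the familiar mean field exponent for polygons~\cite{ms}. The alternative between capture and backward escape at a revisit was identified, for the RLM, in Ref.~\cite{tm08}. Restarting a self-interacting walk as an independent copy that avoids its past is a standard device, used for instance in Ref.~\cite{ek}.

\section{Free Polygons and Poisson Chains}
\label{sec:poly}

\subsection{Notation}

Only the ranks of the distances matter. We therefore normalize the volume $|\cdot|$, and the measure $\rmd x$, so that the closed ball $B(x,r)$ has volume $r^d$, and we take one site per unit volume. We use the Mecke formula~\cite{lp} and the spatial Markov property: if the medium is revealed by growing balls according to what has already been seen, the sites outside the revealed region form a Poisson process.

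Unless otherwise stated, $c$ and $C$ are positive absolute constants that may change from line to line. We choose a small constant $\delta\in(0,0.1)$, then a sufficiently small $\varepsilon>0$, and then take $d$ large. Set
\[
\eta=(1-\delta^2/8)^{d/2},\quad M=\lceil e^{\varepsilon d}\rceil,\quad V=M^2,\quad R=V^{1/d},\quad L=M^{1/4}.
\]
The symbol $\vartheta$ denotes any nonnegative quantity bounded by $M^C\eta$. We take $\varepsilon$ so small that $R^2\le1+\delta^2/8$, $M^4\le 2^d$, and every $\vartheta$ below is at most $\sqrt\eta$.

Two geometric estimates are used throughout. The intersection of two equal balls (a \emph{lens}) lies in a ball about their midpoint, so
\begin{equation}
|B(x,R)\cap B(y,R)|\le (R^2-\delta^2/4)^{d/2}\le\eta \qquad \mbox{if } \|x-y\|\ge\delta .
\label{eq:lens}
\end{equation}
Next, let $\|z-x\|=a\ge0.9$, and let $y$ be uniform on a sphere of radius $r\ge0.9$ about $x$. Then
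\begin{equation}
\Pr(\|y-z\|\le R)\le \min\{\eta,(R/a)^{d-1}\}.
\label{eq:cap}
\end{equation}
Indeed, the angle $\theta$ at $x$ must satisfy $\cos\theta\ge1-R^2/(2ar)\ge0.38$ and $\sin\theta\le R/a$. A cap of angle $\theta\le\pi/2$ has normalized measure at most $\sin^{d-1}\theta$.

\subsection{Free Polygons}

In an unexplored medium a step has the probability density $\varphi(x)=\exp(-\|x\|^d)$. Let
\[
f_p=\varphi^{*p}(0),
\]
where the star denotes convolution. The \emph{free polygon} consists of $p$ independent steps $\xi_1,\ldots,\xi_p$ with density $\varphi$, conditioned to have sum zero. Write $\langle\cdot\rangle_p$ for its averages and $u_i=\|\xi_i\|^d$. For $p\ge3$ define the \emph{trapping rates}
\begin{equation}
\kappa_p=f_p\,\big\langle e^{-u_1}\,\mathbf 1\{u_1<u_p\}\big\rangle_p .
\label{eq:rate}
\end{equation}
A polygon is called \emph{wide} if all its sides have length in $[0.9,R]$ and all its diagonals are longer than $R$. The following lemma is proved in the Appendix.

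\begin{lemma}
\label{le:poly}
For large $d$ the following statements hold.
\begin{enumerate}
\item[(i)] One has $\max\varphi^{*p}=f_p$, the sequence $f_p$ is nonincreasing, and $(c/p)^{d/2}\le f_p\le(C/p)^{d/2}$.
\item[(ii)] For $p\ge3$, $1/(2e)\le\kappa_p/f_p\le1/2$. For $3\le p\le M$, the free polygon is wide with probability at least $1-\vartheta$.
\item[(iii)] For $p\ge d^3/2$, $\kappa_p/f_p=1/3+O(d^2/p)$ and
\begin{equation}
\fl f_p=[1+O(d^2/p)]\,A_d\,p^{-d/2},\qquad
A_d=\frac{1}{\Gamma(1+d/2)}\left[\frac{d}{2\Gamma(1+2/d)}\right]^{d/2}.
\label{eq:Ad}
\end{equation}
\item[(iv)] Fix $p\ge3$ and put $\alpha=1-1/p$ and $K_p=p^p(p-2)^{p-1}/(p-1)^{2p-1}$. As $d\to\infty$,
\begin{equation}
\fl f_p\sim\frac{\Gamma(\alpha)^p}{\sqrt{\pi dK_p}}\left[\frac{p^{p-2}}{(p-1)^{p-1}}\right]^{d/2},\qquad
\frac{\kappa_p}{f_p}\to2^{-\alpha}I_{2/3}(\alpha,\alpha),
\label{eq:fixed}
\end{equation}
where $I_z(a,b)$ is the normalized incomplete beta function.
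\end{enumerate}
\end{lemma}

\subsection{Poisson Chains}

For a sequence $y_0,y_1,\ldots$ let $B_t$ be the ball centered at $y_t$ that passes through $y_{t+1}$, and put
\[
U_t=\bigcup_{i<t}B_i,\qquad v_t=|B_t|,\qquad E_t=|B_t\setminus U_t|.
\]
Call $y_0,\ldots,y_t$ \emph{sparse} if its steps have length at most $R$ and $\|y_i-y_j\|>4L$ whenever $|i-j|\ge M$. Call the index $t$ \emph{crowded} if $y_t$ is within $\delta$ of an earlier point.

One always has $e^{-E_t}\ge\varphi(y_{t+1}-y_t)$. If $y_0,\ldots,y_t$ is sparse, $t$ is not crowded and $v_t\le V$, then Eq.~\ref{eq:lens} gives the converse bound
\begin{equation}
0\le v_t-E_t\le M\eta,\qquad e^{-E_t}\le e^{M\eta}\varphi(y_{t+1}-y_t).
\label{eq:free}
\end{equation}
The next lemma shows that crowding remains negligible even when a chain is required to close.

\begin{lemma}
\label{le:chain}
Fix a sparse sequence $y_0,\ldots,y_s$, an integer $1\le p\le M$ and a point $y_{s+p}=z$. Let
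\[
W=\int\prod_{t=s}^{s+p-1}e^{-E_t}\;\rmd y_{s+1}\cdots\rmd y_{s+p-1},
\]
where the integral is restricted to sparse $y_0,\ldots,y_{s+p-1}$ with $\|z-y_{s+p-1}\|\le R$. Then $W\le(C/p)^{d/2}$. The part of $W$ in which one of $s+1,\ldots,s+p-1$ is crowded is at most $\eta f_p$.
\end{lemma}

\noindent\emph{Proof.} Suppose that exactly $k\ge0$ of these indices are crowded. Join each of them by a \emph{link} to an earlier point within $\delta$, which is one of its $M$ predecessors. There are at most $M^{2k}$ choices of indices and links. Bound the factor of a step leaving $s$ or a crowded index by the indicator that its length is at most $R$. Bound the other factors by Eq.~\ref{eq:free}, at a total cost $e^{M^2\eta}\le2$.

Regard all the fixed points as a single root vertex. The $p$ steps form a circuit through the root. The root and the ends of the links cut it into at most $2k+1$ arcs, and one of these has $m\ge p/(2k+1)$ steps. All steps of this arc, except perhaps the first, carry $\varphi$. By Lemma~\ref{le:poly}(i), integration over its interior vertices gives at most $V(C/m)^{d/2}$.

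The remaining graph is connected, and the links form a forest in it. Extend this forest to a spanning tree, bound the factors outside the tree by 1, and integrate from the leaves. A link gives $\delta^d$, an indicator gives $V$, and a factor $\varphi$ gives 1. The contribution of a given $k$ is thus at most
\[
2M^{2k}V^{k+2}\delta^{dk}\,[C(2k+1)/p]^{d/2}\le(C/p)^{d/2}(4\delta)^{dk}.
\]
Since $(C/p)^{d/2}\le C^df_p$, both statements follow for small $\delta$. \hfill$\square$

\section{Transient and Period Joint Distribution}
\label{sec:joint}

\begin{theorem}
\label{th:joint}
There are absolute constants $c>0$ and $d_0$ with the following property. Let $d\ge d_0$, $2\le\mu\le e^{cd}$ and $\kappa=\sum_{p>\mu}\kappa_p$. For every $t\ge0$ and every set $A$ of integers larger than $\mu$,
\begin{equation}
\Big|\Pr(T>t,\;P\in A)-e^{-\kappa t}\sum_{p\in A}\frac{\kappa_p}{\kappa}\Big|\le e^{-cd}.
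\label{eq:joint}
\end{equation}
\end{theorem}

Thus $\kappa T$ is nearly exponential and nearly independent of $P$. Two regimes have closed forms.

\begin{corollary}
Let $d\to\infty$.
\begin{enumerate}
\item[(i)] For fixed $\mu\ge2$, $\Pr(P=\mu+1)\to1$ and, with $\alpha=\mu/(\mu+1)$,
\[
\kappa\sim\frac{2^{-\alpha}I_{2/3}(\alpha,\alpha)\,\Gamma(\alpha)^{\mu+1}}{\sqrt{\pi dK_{\mu+1}}}\left[\frac{(\mu+1)^{\mu-1}}{\mu^\mu}\right]^{d/2}.
\]
\item[(ii)] For $d^3\le\mu\le e^{cd}$, with $\gamma$ denoting Euler's constant,
\[
\kappa\sim\frac{2e^{\gamma+d/2}}{3\sqrt\pi\,d^{3/2}}\;\mu^{1-d/2},\qquad
\sup_{x\ge1}\big|\Pr(P>x\mu)-x^{1-d/2}\big|\to0 .
\]
\end{enumerate}
\end{corollary}

For (i), the bracket in Eq.~\ref{eq:fixed} is strictly decreasing in $p$, and Lemma~\ref{le:poly}(i) controls large $p$. Hence $\kappa\sim\kappa_{\mu+1}$. For (ii), sum Lemma~\ref{le:poly}(iii) over $p>x\mu$ and use $A_d\sim e^{\gamma+d/2}/\sqrt{\pi d}$.

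For $\mu=2$ the rate is about $0.61\,d^{-1/2}(3/4)^{d/2}$. The characteristic dimensionality for trapping is then $2/\ln(4/3)\approx6.95$.

The rest of this section proves Theorem~\ref{th:joint}. Assume $2\le\mu\le M^{1/20}$ and put
\[
\lambda=\frac12\sum_{p>\mu}f_p,\qquad H=\lceil d/\lambda\rceil .
\]
Lemma~\ref{le:poly}(i), together with Eq.~\ref{eq:fixed} for $p=3$, gives
\begin{equation}
\lambda\le\eta,\qquad H+M+1\le M^{d/30},\qquad\sum_{p>M}f_p\le\eta\lambda .
\label{eq:scales}
\end{equation}

\subsection{The Walk with Infinite Memory}

Let $Y_t$ be the walk that always goes to the nearest unvisited site, and use the notation $B_t,U_t,v_t,E_t$ for it. Given $Y_0,\ldots,Y_t$, the site $Y_{t+1}$ has density
\begin{equation}
\mathbf 1\{y\notin U_t\}\exp\big(-|B(Y_t,\|y-Y_t\|)\setminus U_t|\big)\le1,
\label{eq:kernel}
\end{equation}
and $E_t$ is exponential with mean 1. Let $\Omega_t$ be the event that $Y_0,\ldots,Y_t$ is sparse and $E_i\le d^3$ for all $i<t$. Put $\Omega=\Omega_{H+M}$.

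On $\Omega_t$ only the last $M$ balls can meet $B(Y_t,R)$, so $|B(Y_t,R)\cap U_t|\le Md^3$. If also $E_t\le d^3$, the next step is shorter than $R$, because $(M+1)d^3<V$. Then $\Omega_{t+1}$ can fail only if $Y_{t+1}$ lands within $4L$ of some $Y_i$ with $i\le t+1-M$. Apply Lemma~\ref{le:chain} to the last $M$ steps and integrate $z$ over these balls. This gives
\begin{equation}
\Pr(\Omega^c)\le(H+M)e^{-d^3}+(H+M)^2(4L)^d(C/M)^{d/2}\le\eta .
\label{eq:omega}
\end{equation}

Call $j\ge1$ \emph{regular} if $0.9\le\|Y_j-Y_{j-1}\|\le R$ and $\|Y_j-Y_i\|>R$ for all $i\le j-2$. Since the density in Eq.~\ref{eq:kernel} is at most 1,
\begin{equation}
\Pr(\Omega_j,\ j\mbox{ crowded})\le M\delta^d,\qquad
\Pr(\Omega_j,\ j\mbox{ not regular})\le\vartheta .
\label{eq:regular}
\end{equation}
For the second bound, either $j-1$ is crowded, or $Y_j$ falls in $B(Y_{j-1},0.9)$ or in one of at most $M$ lenses of volume at most $\eta$.

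Call a time $s$, with $M<s\le H$, \emph{typical} if $\Omega_s$ holds, the indices $s-M,\ldots,s$ are regular, and
\begin{equation}
\sum_{s-M<j<s}(E_{j-1}-E_j)_+\ge2d .
\label{eq:drops}
\end{equation}
Alternate terms of this sum are independent and identically distributed, so Eq.~\ref{eq:drops} fails with probability at most $e^{-cM}$. Hence each such $s$ is typical with probability at least $1-\vartheta$.

\subsection{The First Loop}

Let $\sigma$ be the first $t$ for which $B_t$ contains some $Y_i$ with $i\le t-\mu$. The tourist coincides with $Y$ up to time $\sigma$ and then revisits a site $Y_S$. This closes a loop of length $\Pi=\sigma+1-S>\mu$. If $\sigma\ge H+M$, we set $S=\infty$ instead. On $\Omega$, $S<\infty$ implies $\Pi\le M$.

We first show that, for $0\le s\le H$ and $\mu<p\le M$,
\begin{equation}
\Pr(S=s,\ \Pi=p,\ \Omega)\le\Big[\frac12\Pr(\sigma\ge s)+\vartheta\Big]f_p .
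\label{eq:upper}
\end{equation}
The event requires $\sigma\ge s$. Given $Y_0,\ldots,Y_s$, its probability is bounded by the integral $W$ of Lemma~\ref{le:chain} with $z=Y_s$. Moreover $Y_{s+p-1}\notin B_s$, so the integral can be restricted to loops whose first side is shorter than the last.

The case of a crowded $s$ contributes at most $M\delta^d(C/p)^{d/2}\le\eta f_p$, and a crowded index inside the loop contributes at most $\eta f_p$. Otherwise Eq.~\ref{eq:free} applies to every side. By symmetry the restricted integral is then at most $e^{M^2\eta}f_p/2$, which proves Eq.~\ref{eq:upper}.

Put $q_s=\Pr(S\ge s,\,\Omega)$. If $S<s\le\sigma$ and $\Omega$ holds, then $\sigma$ is an irregular index in $[s,s+M)$. Thus $q_s\le\Pr(\sigma\ge s)\le q_s+\vartheta$. Summing Eq.~\ref{eq:upper} over $p$ gives $q_{s+1}\ge(1-\lambda)q_s-\lambda\vartheta$, and therefore
\begin{equation}
\Pr(\sigma\ge s)\ge(1-\lambda)^s-\vartheta,\qquad s\le H .
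\label{eq:survive}
\end{equation}

For $M<s\le H$ and $\mu<p\le M$, say that there is a \emph{clean loop} at $(s,p)$ if:
\begin{enumerate}
\item $s$ is typical and $\sigma\ge s$,
\item the polygon $Y_s,\ldots,Y_{s+p-1}$ is wide,
\item its vertices other than $Y_s$ are farther than $R$ from every $Y_i$ with $i<s$,
\item $Y_s\in B_{s+p-1}$.
\end{enumerate}
These conditions imply $S=s$ and $\Pi=p$. The loop has \emph{sign} $+$ if $v_s<v_{s-1}$, and sign $-$ otherwise.

Condition on a past $Y_0,\ldots,Y_s$ that satisfies (i). Consider a polygon that satisfies (ii) and (iii) and whose first side is shorter than its last. All the indicators in Eq.~\ref{eq:kernel} equal 1 along it. The density for following and closing it is therefore at least the product of $\varphi$ over its sides.

The free polygon attached at $Y_s$ is rotation invariant. All earlier sites are at distance at least $0.9$ from $Y_s$, and at most $M$ of them are within $4L$. By Lemma~\ref{le:poly}(ii) and Eq.~\ref{eq:cap}, the free polygon violates (ii) or (iii) with probability at most $\vartheta+M^2\eta+MH(R/4L)^{d-1}$, which is again a $\vartheta$. So the conditional probability of a clean loop of sign $+$ is at least
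\[
f_p\big[\langle\mathbf 1\{u_1<u_p,\ u_1<v_{s-1}\}\rangle_p-\vartheta\big].
\]
For the sign $-$ the same holds with $u_1>v_{s-1}$.

If $s$ is typical, then $|v_{s-1}-E_{s-1}|\le M\eta$, and $\sigma\ge s$ is equivalent to $\sigma\ge s-1$. The variable $E_{s-1}$ is exponential and independent of the event $\sigma\ge s-1$. Averaging over the past and using Eq.~\ref{eq:survive}, one obtains
\begin{equation}
\Pr(\mbox{clean loop of sign $\pm$ at }(s,p))\ge\kappa_p^\pm(1-\lambda)^s-\vartheta f_p,
\label{eq:lower}
\end{equation}
where $\kappa_p^+=\kappa_p$ and $\kappa_p^-=f_p/2-\kappa_p$.

The numbers
\begin{equation}
\nu(s,p,\pm)=\kappa_p^\pm(1-\lambda)^s,\qquad s\ge0,\quad p>\mu,
\label{eq:nu}
\end{equation}
form a probability distribution. By Eq.~\ref{eq:scales}, its mass outside $M<s\le H$, $p\le M$ is at most $\vartheta$. The errors in Eq.~\ref{eq:lower} also add up to a $\vartheta$, because $\lambda H\le2d$. Hence the first loop is clean with probability at least $1-\vartheta$, and the law of $(S,\Pi,\mbox{sign})$ is within $\vartheta$ of $\nu$ in total variation.

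\subsection{Capture and Escape}

Suppose that the first loop is clean and that $Y_0,\ldots,Y_\sigma$ is sparse. From now on we reveal only what the tourist needs. In particular, the ball revealed at $Y_\sigma$ is the one through $Y_S$.

Suppose the sign is $+$. At each vertex of the polygon, the ball through the next vertex contains no further site, except possibly the previous vertex. The previous vertex is forbidden because $\mu\ge2$, and the next one is allowed because $\Pi>\mu$. The tourist goes around the polygon forever, so $T=S$ and $P=\Pi$.

Suppose the sign is $-$. The tourist goes from $Y_S$ to $Y_{S-1}$. For $S-M<j<S$, the only known sites within $R$ of $Y_j$, apart from itself, are $Y_{j\pm1}$. On arriving from $Y_{j+1}$, the tourist therefore continues to $Y_{j-1}$, unless the ball $B'_j=B(Y_j,\|Y_j-Y_{j-1}\|)$ contains an unknown site.

Remove from $B'_j$ the ball $B_j$ and all balls $B(Y_i,R)$ with $i\ne j$, $i\le\sigma$. What remains is unrevealed and has volume at least $(v_{j-1}-v_j)_+-2M\eta$. These sets are disjoint, and by Eqs.~\ref{eq:free} and~\ref{eq:drops} their total volume is at least $d$. With conditional probability at least $1-e^{-d}$, the tourist thus steps from one of these $Y_j$ to a new site $x$.

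The balls $B(Y_j,0.9)$ and the lenses $B(Y_j,R)\cap B(Y_i,R)$, for $S-M<j<S$ and $i\neq j$, have total volume at most $\vartheta$. So, with conditional probability at least $1-\vartheta$, there is a \emph{regular escape}: the site $x$ exists, is at a distance in $[0.9,R]$ from its predecessor, and is farther than $R$ from all other known sites.

A \emph{leg} is the trajectory up to the arrival at $x$ if the sign is $-$, and the whole trajectory if the sign is $+$. Call it \emph{good} if the first loop is clean, $Y_0,\ldots,Y_\sigma$ is sparse, the indices $1,\ldots,M$ are regular and, for sign $-$, the escape is regular. This event is rotation invariant, is determined by what the tourist has revealed, and has probability at least $1-\vartheta$. A good leg has the following properties:
\begin{enumerate}
\item it has at most $H+M+1$ sites, and at most $M+1$ in any ball of radius $2L$,
\item it never returns to its starting site, and its other sites are at distance at least $0.9$ from that site,
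\item all its steps have length at most $R$,
\item if its sign is $-$, its duration differs from $S+1$ by at most $2M$.
\end{enumerate}

\subsection{Renewal after an Escape}

Suppose that the tourist has completed fewer than $d$ good legs of sign $-$ and has just found $x$. Let $Z$ be the set of the other known sites. The revealed region $U$ lies within distance $R$ of $Z$. Assume inductively that the predecessor of $x$ is at distance at least $0.9$ from $x$, and that the rest of $Z$ is farther than $R$.

Keep the unknown sites outside $U$ and fill $U$ with an independent Poisson process. The result is a Poisson medium independent of the past. Start an auxiliary tourist at $x$ in this medium, with empty memory.

Suppose that its leg is good and that none of its sites other than $x$ is within $R$ of $Z$. These sites lie outside $U$, so they are true sites. None of the balls used by the leg meets $Z$, except that the first may contain the predecessor of $x$, which is forbidden at that moment. Hence the true tourist follows the auxiliary leg. If the sign is $-$, the inductive assumption holds again at its end.

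To bound the probability that a good leg does come within $R$ of $Z$ after leaving $x$, rotate it uniformly about $x$ and apply Eq.~\ref{eq:cap} to each pair of sites. At most $d(M+1)$ sites of $Z$ lie within $L$ of $x$, and at most $M+1$ sites of the leg can come near them. The probability is therefore at most
\[
d(M+1)^2\eta+d(H+M+1)^2(R/L)^{d-1}\le\vartheta .
\]

It follows that the successive legs can be coupled with independent triples $(S_i,\Pi_i,\pm)$ of law $\nu$. The coupling holds, up to the first sign $+$ or the $d$th leg, with probability at least $1-\vartheta$. Each sign is $+$ with probability $\kappa/\lambda\ge1/e$. The index $n$ of the first sign $+$ thus exceeds $d$ with probability at most $(1-1/e)^d$. Outside these events,
\[
P=\Pi_n,\qquad|T-T^*|\le2dM,\qquad T^*=\sum_{i\le n}(S_i+1).
\]

Consider independent trials that give the outcome $(p,\pm)$ with probability $\kappa_p^\pm$, and no outcome with probability $1-\lambda$. By Eq.~\ref{eq:nu}, $T^*$ is distributed as the time of the first outcome with sign $+$. For integer $t$, then,
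\[
\Pr(T^*>t,\ \Pi_n=p)=(1-\kappa)^t\,\kappa_p/\kappa .
\]
Since $\kappa\le\eta$, a shift of $t$ by $2dM+1$ and the replacement of $(1-\kappa)^t$ by $e^{-\kappa t}$ cost at most $\vartheta$. This proves Theorem~\ref{th:joint}. \hfill$\square$

\section{Density of Cycles}
\label{sec:dens}

A cycle is \emph{self-avoiding} if it visits each of its sites once per period. Let $D^{\rm sa}_\mu(p)$ be the density of these cycles.

\begin{theorem}
\label{th:power}
(a) There is an absolute constant $c>0$ such that, for large $d$ and $2\le\mu<p\le e^{cd}$,
\[
D^{\rm sa}_\mu(p)=[1+O(e^{-cd})]\,f_p/p .
\]
(b) For each $\mu\ge2$ there are $c_\mu>0$ and $d_\mu$ such that, for $d\ge d_\mu$ and $d^3\le p\le e^{c_\mu d}$,
\begin{equation}
D_\mu(p)=[1+O(d^2/p)]\;A_d\;p^{-1-d/2},
\label{eq:power}
\end{equation}
with $A_d$ given by Eq.~\ref{eq:Ad}.
\end{theorem}

The proof shows that the same formulas hold if, as in simulations, one counts only the cycles reached by a tourist who starts with empty memory.

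By stationarity, $pD_\mu(p)$ is the mean number of sequences of minimal period $p$ that obey the rule and are at the origin at time 0. We compute it by the Mecke formula. The ball of each step must contain no site outside the cycle.

Let $p\le M$. Cycles with a step longer than $R$ are negligible. Indeed, there are at most $p^p$ patterns of repeated sites. For each pattern, the configurations whose step volumes are all at most $v\ge1$ have measure at most $v^p$. Using only the largest ball, these cycles contribute at most
\[
p^p\sum_{j\ge V}(j+1)^pe^{-j}\le e^{-V/2}\le\eta f_p .
\]
From now on all steps have length at most $R$.

\subsection{Self-Avoiding Cycles}

A polygon has weight $\exp(-|\bigcup B_t|)=\prod e^{-E_t}$. Lemma~\ref{le:chain} with $s=0$ and $z=0$, together with Eq.~\ref{eq:free}, gives $pD^{\rm sa}_\mu(p)\le(1+\vartheta)f_p$.

Conversely, a wide polygon whose balls contain no outside site is a cycle for every $2\le\mu<p$. It is followed by a tourist who starts with empty memory at the beginning of its shortest side. Its weight is at least the product of $\varphi$ over its sides. Lemma~\ref{le:poly}(ii) then gives $pD^{\rm sa}_\mu(p)\ge(1-\vartheta)f_p$, which proves (a).

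\subsection{Cycles with Repeated Sites}

In this subsection the constants may depend on $\mu$ and $\delta$, but not on $\varepsilon$. Let $d^3\le p\le M$ and $\Delta=\mu^{\mu-1}$.

The tourist always moves to one of its $\mu$ nearest neighbors, and $\mu$ consecutive positions determine the future. So at most $\Delta$ periodic sequences start at a given site, and a cycle visits a site at most $\Delta$ times per period.

Let $G$ be the graph formed by the sites and steps of a cycle that is not self-avoiding. Since the walk never backtracks, the degrees lie between 2 and $2\Delta$, and the number $b$ of vertices of degree at least 3 is positive. The circuit rank of $G$ (edges minus vertices plus components) is at least $1+b/2$.

Take a spanning forest of the graph that joins sites of the cycle at distance at most $\delta$. Call its $k$ edges \emph{links} and their ends \emph{close} sites. Let $G^+$ be the multigraph obtained by adding the links to $G$, and put $j=b+k$.

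The close sites and the vertices of degree at least 3 cut $G$ into $a\le2\Delta j$ arcs. An arc is \emph{one-way} or \emph{two-way} according to the directions in which it is crossed. An edge is \emph{inner} if both its ends are interior to an arc. At most $2a$ edges of $G$ are not inner. A \emph{diagram} is the rooted graph $G^+$ together with the directions of its arcs. By listing the arcs and links, one sees that there are at most $M^{Cj}$ diagrams with a given $j$.

At each interior vertex of an arc, keep the ball of the longest step leaving it. These balls overlap pairwise in volume at most $\eta$. The probability that they contain no outside site is thus at most twice the product of the factors $e^{-|{\rm ball}|}$.

In a one-way arc, a vertex contributes $\varphi$ of its outgoing edge. In a two-way arc it contributes $e^{-\max(v,v')}\le e^{-(v+v')/2}$, where $v$ and $v'$ are the volumes associated with its two edges. In both cases the product is at most the product of $\varphi$ over the inner edges.

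Let $I$ be the integral of the product of the vertex factors over the positions of the sites, with the root fixed. A diagram contributes at most $2\Delta I$ to $pD_\mu(p)$. We shall prove that
\begin{equation}
I\le M^{Cj}e^{-cdj}f_p .
\label{eq:diagram}
\end{equation}

\medskip\noindent\emph{Cost of branching.} Delete from $G^+$ a set of inner edges, possibly empty, that lowers the circuit rank of $G$ by at most $1+i$, where $i\in\{0,1\}$. Let $J$ be the integral of the product of $\varphi$ over the remaining inner edges, with one vertex of each component fixed. Within each component we keep the distance constraints: edges have length at most $R$, links have length at most $\delta$, and a site that is not close is farther than $\delta$ from the others. We claim that, for some $c_1>0$,
\begin{equation}
J\le M^{Cj}e^{-c_1dj}\eta^{-i}.
\label{eq:branch}
\end{equation}

Integration along a spanning forest that contains the links gives $J\le V^{2a}\delta^{dk}$. This suffices if $k\ge b/(32\Delta^2)$.

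Otherwise, order the vertices of each component so that each one after the first is joined to an earlier one. List the pieces connected by edges of $G$ consecutively, using a link only to enter a new piece. At least $(b/2-i)/(2\Delta)$ vertices then have two earlier neighbors in $G$. At most $4\Delta k\le b/(8\Delta)$ of them are adjacent to a close site. By Eq.~\ref{eq:lens}, each of the others is confined to a lens of volume at most $\eta$. Integration in reverse order gives $J\le V^{2a}\eta^{b/(8\Delta)-i}$. Since $j\le2b$ in this case, Eq.~\ref{eq:branch} follows.

\medskip\noindent\emph{Cost of two-way arcs.} Let $\ell$ be the number of edges in two-way arcs. Form a spanning tree of $G$ by deleting an end edge from some arcs, and use its edge vectors as variables. Group the inner edges of each two-way arc into consecutive pairs. Keep the maximum at the middle vertex of each pair, and use the average at the other vertices. Each pair then gives
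\[
\int_0^\infty\!\!\int_0^\infty e^{-\max(v,v')-(v+v')/2}\,\rmd v\,\rmd v'=\frac23 .
\]
There are at least $(\ell-3a)/2$ pairs, so
\begin{equation}
I\le M^{Cj}(2/3)^{\ell/2}.
\label{eq:twoway}
\end{equation}

\medskip\noindent\emph{Cost of closing the cycle.} An arc with at least $\mu$ edges is crossed at most once per period in each direction. A shorter arc is crossed at most $2\Delta$ times. If $n_1$ is the number of inner edges in one-way arcs, it follows that
\[
p\le n_1+2\ell+Cj .
\]
Fix $\beta\in(0,1/4)$ with $(1-2\beta)^{-1}\le e^{c_1}$. Call a one-way arc \emph{long} if it has at least $\beta p/a$ inner edges. No edge of a one-way arc is a bridge, since a closed walk crosses a bridge in both directions. There are three cases.

\begin{enumerate}
\item Suppose $n_1<(1-\beta)p$, so that $2\ell+Cj>\beta p$. Take the geometric mean of Eq.~\ref{eq:twoway} and of Eq.~\ref{eq:branch} with nothing deleted. This gives $I\le M^{Cj}e^{-c_1dj/4}e^{-cp}$. Since $p\ge d^3$, one has $e^{-cp}\le f_p$.

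\item Suppose that two long arcs can be cut together without disconnecting $G^+$. Integration along their $m$ and $m'$ inner edges gives at most $f_mf_{m'}\le(Cj/p)^d$. Apply Eq.~\ref{eq:branch} with $i=1$ to the rest. Since $j^de^{-c_1dj/2}\eta^{-1}\le C^d$, one obtains $I\le M^{Cj}e^{-c_1dj/2}(C/p)^d$. For $p\ge d^3$, $(C/p)^d\le f_p$.

\item In the remaining case the long arcs have $n\ge(1-2\beta)p$ inner edges in total, and any two of these edges form a cut of $G^+$. Every circuit therefore contains all of them or none. Deleting them lowers the circuit ranks of $G$ and $G^+$ by one, and leaves $n$ components joined in a ring by the deleted edges. Integration over the relative translations of these components gives a value of $\varphi^{*n}$. By Lemma~\ref{le:poly}(i) and (iii), this value is at most $f_n\le2e^{c_1d/2}f_p$. Apply Eq.~\ref{eq:branch} with $i=0$ to the components.
\end{enumerate}

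This proves Eq.~\ref{eq:diagram} in all cases. Now take $\varepsilon$ small enough, depending on $\mu$. The sum over all diagrams is at most $\sum_{j\ge1}M^{Cj}e^{-cdj}f_p\le e^{-cd/2}f_p$. With part (a), we get $pD_\mu(p)=[1+O(e^{-cd})]f_p$. For small $c_\mu$ this error is below $d^2/p$, and Lemma~\ref{le:poly}(iii) gives Eq.~\ref{eq:power}. \hfill$\square$

\section{Arbitrary Dimensionality}
\label{sec:all}

Some upper limit on $p$ in Theorem~\ref{th:power} is unavoidable.

\begin{theorem}
\label{th:all}
For every $d\ge1$ and $\mu\ge1$ the tourist is almost surely trapped. There are $C,c>0$, depending on $d$ and $\mu$, such that $\Pr(T+P>n)\le Ce^{-cn}$ and $D_\mu(p)\le Ce^{-cp}$ for all $n$ and $p$.
\end{theorem}

The closest earlier result is the exponential bound of Basdevant, Coupier, Gou\'er\'e and Th\'eret~\cite{bcgt} for the range of a walk whose neighbor ranks are bounded, independent and identically distributed. We use their traps, which are isolated groups of $\mu+1$ sites. Since our ranks depend on the medium, we find the traps by a volume count.

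\medskip\noindent\emph{Proof.} Consider either the tourist, or a walk from the origin whose first $\mu-1$ steps have prescribed ranks at most $\mu$ and which then follows the tourist rule. Every periodic sequence that starts at the origin is one of these $\mu^{\mu-1}$ walks. A walk that visits $n$ sites has at most $n\mu^{\mu-1}$ different strings of $\mu$ consecutive positions, and so $T+P\le n\mu^{\mu-1}$. It suffices to show that the number of sites found has an exponential tail.

At each step, reveal the medium by growing a ball until the next site is determined. Use the revealed volume $u$ as a clock, and let $u_\infty\le\infty$ be its final value. The number $N(u)$ of sites found is a Poisson process of rate 1, stopped at $u_\infty$.

Tile space by cubes of diameter $\rho$, where $(3\rho)^d=1/20$, and let $h$ be their volume. Call a location \emph{exposed} if, at the moment it is revealed, more than one tenth of its cube is unrevealed and no previously known site lies within $3\rho$. Let $F(u)$ be the exposed volume up to $u$, and $N^*(u)$ the number of sites found at exposed locations.

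The first condition fails on a volume of at most $u/9$, and the second on a volume of at most $[N(u)+1]/20$. Hence $F(u)\ge u/2$ whenever $1\le u<u_\infty$ and $N(u)\le2u$. The process $N^*$ has compensator $F$, so $\exp[-N^*+(1-1/e)F]$ is a martingale. Since $(1-1/e)/2>1/4$,
\begin{equation}
\Pr(u_\infty>u,\ N^*(u)\le u/4)\le Ce^{-cu}.
\label{eq:exposed}
\end{equation}

At most $\mu^2$ sites are found during the prescribed steps. After that, the walker steps on each site as soon as it is found. Let $y$ be such a site, found at an exposed location. With conditional probability at least $q=(h/10)^\mu e^{-1/20}/\mu!$, the unrevealed part of $B(y,3\rho)$ contains exactly $\mu$ sites, all in the cube of $y$. Each of these $\mu+1$ sites then has the other $\mu$ as its nearest neighbors. The walker never leaves the group and finds at most $\mu$ more sites.

Thus $\Pr[N^*(u_\infty)>\mu^2+k(\mu+1)]\le(1-q)^k$. By Eq.~\ref{eq:exposed}, $u_\infty$ has an exponential tail, and so does $N(u_\infty)$. \hfill$\square$

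\section{Conclusion}
\label{sec:conc}

In high dimension, and for memories up to $e^{cd}$, the transient and the period of the tourist walk are determined by the polygon rates of Eq.~\ref{eq:rate}. For fixed memory, the same polygons produce a power law for the density of cycles over an exponentially wide range of periods. Neither its exponent $1+d/2$ nor its amplitude depends on the memory. In every dimension the tail is ultimately bounded by an exponential.

The results also show which part of the mean field picture survives. In the RLM, each earlier site captures the walker at rate $1/(3N)$~\cite{tm08}. In Euclidean space, the site visited $p$ steps before does so at rate $\kappa_p\approx f_p/3$ for large $p$. The factor $1/3$ is the same, while $1/N$ is replaced by the return density $f_p$.

The constants have not been optimized, and the proofs of Theorems~\ref{th:joint} and~\ref{th:power} need very large $d$. They do not give the planar exponent, the position of the cutoff, or the limit $\mu\to\infty$ at fixed $d$. Comparing $\sqrt N$ with $1/\kappa$ suggests a finite size crossover between the RLM and Euclidean trapping, which we have not proved.

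\section*{Appendix: Polygon Integrals}

Here we prove Lemma~\ref{le:poly}. Products and convolutions of radial log-concave densities are radial and log-concave. We use the following thin shell estimate (Ref.~\cite{klartag}, Sec.~4). If $\xi$ has such a density in $\mathbb R^d$ and $s^2=\langle\|\xi\|^2\rangle$, then $0.99s\le\|\xi\|\le1.01s$ outside an event of probability $Ce^{-cd}$. For small $\delta$ this probability is at most $\eta$.

\subsection*{General Bounds}

The density $\psi=\varphi^{*p}$ is largest at 0, and convolution does not increase its maximum. Its second moment $s^2=p\,\Gamma(1+2/d)$ lies in $[p/2,p]$. At least half of its mass lies in $B(0,\sqrt{2p})$, so $f_p\ge(2p)^{-d/2}/2$.

Log-concavity gives $\psi(x)^{1/2}\le\psi(x/2)f_p^{-1/2}$, and hence $\int\psi^{1/2}\le2^df_p^{-1/2}$. The set where $\psi<16^{-d}f_p$ therefore has mass at most $2^{-d}$. Its complement is a ball, whose radius is at least $s/2$ by the thin shell estimate. Thus $16^{-d}f_p(s/2)^d\le1$, which proves (i).

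By scaling, the integral of $\exp(-\theta\sum u_i)$ over closed polygons is $\theta^{1-p}f_p$. Differentiation gives $\langle u_1\rangle_p=1-1/p$. Since $\kappa_p/f_p=\frac12\langle e^{-\min(u_1,u_p)}\rangle_p$, Jensen's inequality gives the bounds on this ratio.

A side has density $\varphi\,\varphi^{*(p-1)}/f_p$, and the second factor decreases with the radius. So $u_1$ is stochastically smaller than an exponential variable of mean 1. In particular $\Pr(u_1>V)\le e^{-V}$ and $\langle u_1^2\rangle_p\le2$. The Paley--Zygmund inequality gives $\Pr(u_1\ge1/3)\ge1/18$. By the thin shell estimate, the root mean square length of a side is then at least $0.98$.

The sides are exchangeable and have sum zero, so
\[
\langle\|\xi_1+\cdots+\xi_m\|^2\rangle_p=\frac{m(p-m)}{p-1}\,\langle\|\xi_1\|^2\rangle_p .
\]
For $2\le m\le p-2$ the fraction is at least $4/3$. This diagonal has the radial log-concave density $\varphi^{*m}\varphi^{*(p-m)}/f_p$. Applying the thin shell estimate to all sides and diagonals proves (ii).

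\subsection*{Long Polygons}

One coordinate of a step with density $\varphi$ is symmetric and log-concave, with variance $\tau^2=\Gamma(1+2/d)/d$. After standardization, its density and its fourth moment are bounded by absolute constants. Its characteristic function therefore satisfies $\chi(w)=\exp[-w^2/2+O(w^4)]$ for $|w|\le w_0$, and $|\chi(w)|\le e^{-c}$ otherwise. Choose the absolute constant $w_0$ so that the error term is at most $w^2/8$ in modulus.

Write $f_p$ by Fourier inversion of $\chi(\tau\|k\|)^p$. By Plancherel's identity, the region $\tau\|k\|>w_0$ contributes at most $e^{-c(p-2)}f_2$, which is negligible for $p\ge d^3/4$. The rest equals
\[
A_d\,p^{-d/2}\,\big\langle e^{O(Q^2/p)}\,\mathbf 1\{Q\le w_0^2p\}\big\rangle,
\]
where $Q$ is chi-square with $d$ degrees of freedom and the exponent is at most $Q/8$ in modulus. Since $\langle Q^2e^{Q/8}\mathbf 1\{Q>10d\}\rangle\le C$, the average is $1+O(d^2/p)$. This proves Eq.~\ref{eq:Ad}.

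The joint density of $(\xi_1,\xi_p)$ is at most $(f_{p-2}/f_p)\varphi(\xi_1)\varphi(\xi_p)$. So $(u_1,u_p)$ is within $O(d^2/p)$, in total variation, of a pair of independent exponentials. For such a pair the average in Eq.~\ref{eq:rate} is $1/3$, which completes (iii).

\subsection*{Short Polygons}

Let $g(x)=b_d\,\alpha^{d/2}e^{-\alpha d\|x\|^2/2}$, where $b_d=(d/2)^{d/2}/\Gamma(1+d/2)\sim e^{d/2}/\sqrt{\pi d}$. This is a Gaussian probability density. Then
\[
f_p=b_d\,(\alpha/p)^{d/2}\,\Big\langle\prod_{i=1}^p\frac{\varphi(\xi_i)}{g(\xi_i)}\Big\rangle_g,
\]
where the average is over $p$ steps with density $g$, conditioned to have sum zero.

Under this law, $r=(\|\xi_i\|^2)_{i\le p}$ is the mean of $d$ independent identically distributed vectors. Each has mean $(1,\ldots,1)$ and covariance $2K$, where $K_{ii}=1$ and $K_{ij}=(p-1)^{-2}$ for $i\ne j$. One has $\det K=K_p>0$. Their characteristic function has modulus at most $(1+4k\cdot Kk)^{-1/4}$, and some power of this is integrable.

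The local limit theorem for densities~\cite{feller} therefore applies. The density of $r$ is $O(d^{p/2})$ everywhere. At $r_i=1+2y_i/d$, with $y$ fixed, it is asymptotic to $(d/4\pi)^{p/2}K_p^{-1/2}$. In these variables
\[
\frac{\varphi(\xi_i)}{g(\xi_i)}=b_d^{-1}\alpha^{-d/2}e^{\alpha d/2}\exp\big[\alpha y_i-(1+2y_i/d)^{d/2}\big].
\]
The last factor tends to $\exp(\alpha y_i-e^{y_i})$, whose integral is $\Gamma(\alpha)$. It is dominated by $e^{\alpha y_i}$ for $y_i<0$ and by $e^{-y_i^2/4}$ for $y_i>0$. Dominated convergence gives the formula for $f_p$ in Eq.~\ref{eq:fixed}.

The same argument shows that the $u_i$ converge in law to independent gamma variables $Z_i$ of shape $\alpha$. Hence
\[
\fl \frac{\kappa_p}{f_p}\to\big\langle e^{-Z_1}\mathbf 1\{Z_1<Z_p\}\big\rangle=2^{-\alpha}\Pr(Z_1<2Z_p)=2^{-\alpha}I_{2/3}(\alpha,\alpha),
\]
which proves (iv). \hfill$\square$

\end{document}
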